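\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of heat semigroup approximation\\ by graph transition matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Wu proved that powers of the Gaussian transition matrix on $N$ random
points of a compact manifold approximate the heat semigroup in $\infty$-norm, at
rate $N^{-2/(d+6)}$ up to logarithms, even for test functions that are only
bounded. We give a short, self-contained proof with the same assumptions and the
same error bounds. The bias is estimated by applying the heat operator to the
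ambient Gaussian, as in Huisken's monotonicity formula, and the smoothing
estimates come from one use of the maximum principle. No heat kernel expansion,
Gaussian heat kernel bound or spectral estimate is needed. A single one-step
lemma covers bounded and H\"older test functions, uniform and $C^3$ sampling
densities, and in-sample and out-of-sample errors. It also gives a bound that
holds at all diffusion times at once.
\end{abstract}

\section{Introduction}

\paragraph{Overview}
Diffusion methods in data analysis, such as Diffusion Maps \cite{CL06}, use a
random walk on a point cloud as a substitute for Brownian motion on the manifold
$\calM$ that carries the data. Let $P$ be the transition matrix of this walk on
$N$ independent samples, built from a Gaussian kernel of bandwidth $\sigma$, and
let $Q_t=e^{t\Delta}$ be the heat semigroup of $\calM$. Under uniform sampling
one expects
\[
P^n\rho_X f\approx\rho_X Q_tf,\qquad t=n\sigma^2,
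\]
where $\rho_Xf$ is the vector of values of $f$ at the samples. Under non-uniform
sampling, $P$ is replaced by a density-corrected matrix $\tilde P$.

Cheng and Wu \cite{CW26} established this approximation in $\infty$-norm without
assuming that $f$ is differentiable, or even continuous. Their rate is the one
known for the graph Laplacian applied to a smooth function \cite{Si06}. Their
proof, which is the only one we know, rests on detailed information about the
heat kernel of $\calM$. We show that the heat equation and its maximum principle
suffice.

\paragraph{Main results}
Let $\calM$ have dimension $d$, and let the sampling density $p$ be positive and
$C^3$. We work with an averaging operator $T$ on functions on $\calM$ whose
restriction to the samples is $\tilde P$, or $P$ in the uniform case.
Theorem~\ref{thm:main} says that for any bounded $f$ and large $N$, with
probability greater than $1-N^{-7}$,
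\[
\|T^nf-Q_tf\|_\infty\le C\|f\|_\infty
\Big((t+1+\log n)\sigma^2+(t+\sqrt t)\sqrt{\frac{\log N}{N\sigma^{d+2}}}\Big),
\qquad 1\le n\le N^2,
\]
and it gives a bound without $\log n$ for H\"older $f$. For $t\lesssim1$ and
$\sigma=N^{-1/(d+6)}$, the error is $O(N^{-2/(d+6)})$ up to logarithms. The
statement contains all three theorems of \cite{CW26}: Theorem~2.5 (uniform
density), Theorem~3.2 (non-uniform density) and Theorem~3.3 (out-of-sample
error). As a by-product, Theorem~\ref{thm:long} removes both the growth in $t$
and the restriction on $n$.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $d_\calM$ for
geodesic distance, $dV$ for Riemannian volume, and $\xi$ for the injectivity
radius. Integrals without a domain are over $\calM$. Both $A=O(B)$ and
$|A|\lesssim B$ mean $|A|\le CB$. Unless stated otherwise, the positive constants
$c,C$ depend only on $(\calM,p)$. They may change from line to line.

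\subsection{Comparison with the proof by heat kernel asymptotics}

Put $\epsilon=\sigma^2$ and $f_m=Q_{m\epsilon}f$. As in \cite{CW26}, we bound the
total error by the sum of the one-step errors $\|Tf_{m-1}-f_m\|_\infty$. The main
difficulty is to obtain a one-step bias of order $\epsilon^2$ from only two
derivatives of $f_m$. The usual Taylor expansion uses four derivatives. For
bounded $f$ these have size $(m\epsilon)^{-2}$, and the resulting sum
$\sum_m\epsilon^2(m\epsilon)^{-2}$ is not small.

Cheng and Wu resolve this by expanding both the ambient Gaussian $K_\epsilon$ and
the heat kernel $\calH_\epsilon$ near the diagonal and subtracting. This uses the
heat kernel parametrix and a Gaussian upper bound. They control the derivatives
of $f_m$ by Hsu's kernel estimates \cite{Hsu99} at short times, and by eigenvalue
and eigenfunction estimates at long times. The expansion of the graph degrees is
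adapted from \cite{CW22,TWCD26}. Their one-step analysis distinguishes three
regularity classes. It is carried out for $P$, then for $\tilde P$, and is then
extended to points outside the sample.

\paragraph{Our approach}
Three changes remove these ingredients and case distinctions.
\begin{enumerate}
\item We do not compare the two kernels. We compute $(\partial_s-\Delta)K_s$,
which is an exact two-term expression, and integrate it against a solution of the
heat equation. Only the leading term of a Gaussian integral is then needed. The
same computation gives the expansion of the degrees.
\item One auxiliary function and the maximum principle give all the smoothing
estimates, for bounded and H\"older $f$ together.
\item We center the one-step error at the target value $f_m(x)$ rather than at
$f_{m-1}(x)$. The denominator of $T$ then needs only a lower bound. We also take
the Taylor expansion at the end of the step, where the solution is already
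smooth, so the first step obeys the same estimate as the others.
\end{enumerate}
Apart from basic Riemannian geometry, we use only the textbook facts in
Appendix~\ref{app}. No lemma of \cite{CW26} is assumed.

\subsection{Related works}

\paragraph{Graph diffusion}
The error bounds of Theorem~\ref{thm:main} are due to Cheng and Wu \cite{CW26}.
From their proof we keep the telescoping along $f_m$, the cancellation of an odd
term, the use of Bernstein's inequality and of a covering net, and the idea of
freezing the first-order correction of the degrees at the evaluation point. The
density correction goes back to Coifman and Lafon \cite{CL06}. Wormell and Reich
\cite{WR21} extend the transition matrix to an operator on functions, as we do,
and study its bias by PDE methods. They work on flat tori, where the periodized
Gaussian is itself the heat kernel.

\paragraph{Gaussian kernels on submanifolds}
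Smolyanov, von Weizs\"acker and Wittich \cite{SWW07} use Chernoff's theorem to
prove that iterates of normalized Gaussian integral operators converge to the
heat semigroup, in a setting without sampling. Lemma~\ref{lem:laplace} is the
leading-order case of the Laplace expansions used there and in \cite{CL06}.
Identity \eqref{eq:huisken} is the computation behind Huisken's monotonicity
formula \cite{Hu90}, carried out for a submanifold that does not move. Pairing it
with a test function is standard in mean curvature flow \cite{Ec04}.

\paragraph{Heat smoothing}
The auxiliary function in Lemma~\ref{lem:smooth} is an instance of Bernstein's
classical method, familiar from Shi's derivative estimates \cite{Sh89}. Its
first-order part gives the reverse local Poincar\'e inequality, see \cite{BGL14}.
These tools are not new. Our contribution is to combine them into a short proof.

\section{Heat semigroup approximation}

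\subsection{Set-up and assumptions}

\begin{assumption}\label{as:M}
$\calM$ is a smooth, compact, connected submanifold of a Euclidean space. It has
dimension $d$, has no boundary, and carries the induced metric.
\end{assumption}

\begin{assumption}\label{as:p}
The points $x_1,\dots,x_N$ are independent with law $p\,dV$, where
$p\in C^3(\calM)$ and $p>0$.
\end{assumption}

\begin{assumption}\label{as:sigma}
We have $N\ge4$, $0<\sigma\le c_0$, and
$\eta:=\sqrt{\log N/(N\sigma^d)}\le c_0$.
\end{assumption}

Here $c_0\le1/2$ is a constant depending on $(\calM,p)$, chosen in the proof of
Lemma~\ref{lem:one}. The bandwidth condition of \cite{CW26} is that $\sigma\to0$
and $\eta\to0$, which implies Assumption~\ref{as:sigma} for large $N$. The three
assumptions are in force throughout. They give
\begin{equation}\label{eq:crude}
\sigma\ge\sigma^d\ge\frac{\log N}{N}\ge\frac1N,\qquad\eta\ge\frac1N .
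\end{equation}

With $\epsilon=\sigma^2$, define the kernel, the affinities and the degrees by
\[
K_s(x,y)=(4\pi s)^{-d/2}e^{-|y-x|^2/(4s)},\qquad
W_{ij}=K_\epsilon(x_i,x_j),\qquad D_i=\sum_{j=1}^NW_{ij}.
\]
The matrices $P$ and $\tilde P$ are obtained from $(W_{ij})$ and $(W_{ij}/D_j)$,
respectively, by dividing each row by its sum. For a bounded function $g$ and
$x\in\calM$, set
\begin{equation}\label{eq:T}
Tg(x)=\frac{\sum_jK_\epsilon(x,x_j)\,w_j\,g(x_j)}{\sum_jK_\epsilon(x,x_j)\,w_j},
\end{equation}
with either of the following choices of weights.
\begin{itemize}
\item[(a)] $w_j=N/D_j$. Then $\rho_XT^nf=\tilde P^n\rho_Xf$, and $T^nf$ is the
out-of-sample estimator $\hat F_n$ of \cite{CW26}.
\item[(b)] $p$ is the constant $1/\Vol(\calM)$ and $w_j=1/p$. Then
$\rho_XT^nf=P^n\rho_Xf$.
\end{itemize}
In both cases $T$ is linear, fixes constants, and satisfies
$\|Tg\|_\infty\le\|g\|_\infty$.

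For $0<\beta\le1$ we use the H\"older norm of \cite{CW26},
\[
\|f\|_{0,\beta}=\|f\|_\infty+\sup_{0<d_\calM(x,y)<\xi}
\frac{|f(y)-f(x)|}{d_\calM(x,y)^\beta},
\]
and we put $\|f\|_{0,0}=\|f\|_\infty$. An element of $L^\infty(\calM)$ is
represented by a Borel function bounded everywhere by its norm. Almost surely,
$T^nf$ does not depend on the representative.

Any two points are joined by a minimizing geodesic, so we may write $y=\exp_xv$
with $|v|=d_\calM(x,y)$. Since $\calM$ is compact and embedded, the geodesic and
Euclidean distances are comparable, and unit-speed geodesics have bounded ambient
acceleration. Thus
\begin{equation}\label{eq:geo}
|y-x|\le|v|\le C|y-x|,\qquad y-x=v+O(|v|^2).
\end{equation}
In particular $|f(y)-f(x)|\le C\|f\|_{0,\beta}|y-x|^\beta$ for all $x,y$, with
$C$ independent of $\beta\in[0,1]$.

\subsection{Manifold kernel integral estimates}

Nothing in this subsection is random, and all bounds are uniform in $x\in\calM$.
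The first lemma is our only computation in local coordinates. Its constants may
also depend on $k$ and $G$.

\begin{lemma}\label{lem:laplace}
Let $k\ge0$ be an integer and $0<s\le1$.
\begin{itemize}
\item[(i)] $\int K_s(x,y)|y-x|^k\,dV(y)=O(s^{k/2})$.
\item[(ii)] If $G\in C^\infty(\calM\times\calM)$ and $G(x,y)=O(|y-x|^k)$, then
\[
\int K_s(x,y)G(x,y)\,dV(y)=s^{k/2}\big(c_G(x)+O(\sqrt s)\big)
\]
for some $c_G\in C^\infty(\calM)$. If $k$ is odd, then $c_G=0$. If $k=0$ and
$G=1$, then $c_G=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The region $d_\calM(x,y)\ge\xi/2$ contributes $O(e^{-c/s})$. Elsewhere, write
$y=\exp_x(\sqrt s\,z)$ with $z\in T_x\calM$, so that
$dV(y)=s^{d/2}(1+O(\sqrt s|z|))\,dz$. By \eqref{eq:geo}, the quantity $|y-x|^2/s$
lies between $c|z|^2$ and $|z|^2$, and equals $|z|^2+O(\sqrt s|z|^3)$. Apply the
mean value theorem to the exponential, and decrease $c$ to absorb powers of
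$|z|$. This gives
\[
K_s(x,y)\,dV(y)=(4\pi)^{-d/2}
\big(e^{-|z|^2/4}+O(\sqrt s\,e^{-c|z|^2})\big)\,dz,
\]
and (i) follows. In (ii), Taylor's theorem gives
$G(x,y)=s^{k/2}\big(h_x(z)+O(\sqrt s|z|^{k+1})\big)$, where $h_x$ is a homogeneous
polynomial of degree $k$ that depends smoothly on $x$. Extending the integral of
the main term to all of $T_x\calM$ costs $O(e^{-c/s})$. Hence (ii) holds with
$c_G(x)=(4\pi)^{-d/2}\int_{T_x\calM}e^{-|z|^2/4}h_x(z)\,dz$, which vanishes when
$h_x$ is odd.
\end{proof}

The failure of $K_s$ to solve the heat equation on $\calM$ is measured by
\[
R_s(x,y):=(\partial_s-\Delta_y)K_s(x,y).
\]
If $U(s,y)$ is $C^1$ in $s$ and $C^2$ in $y$, integration by parts in $y$ gives
\begin{equation}\label{eq:green}
\frac{d}{ds}\int K_sU\,dV=\int R_sU\,dV+\int K_s\,(\partial_s+\Delta)U\,dV .
\end{equation}
Here and below, kernels are evaluated at $(x,y)$ and integrated in $y$.

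\begin{lemma}\label{lem:defect}
There is $\omega\in C^\infty(\calM)$ such that, for $0<s\le1$ and $k=0,1,2$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\int|R_s|\,|y-x|^k\,dV=O(s^{k/2}),\\
\int R_s\,dV=\omega(x)+O(\sqrt s),\qquad\int(y-x)R_s\,dV=O(s).
\end{gathered}
\end{equation}
Moreover, with $\theta:=\omega+\Delta p/p\in C^1(\calM)$,
\begin{equation}\label{eq:degree}
\int K_\epsilon\,p\,dV=p(x)\big(1+\epsilon\theta(x)\big)+O(\sigma^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu(x,y)$ be the component of $y-x$ normal to $\calM$ at $y$. It is smooth
on $\calM\times\calM$, and $\nu=O(|y-x|^2)$ by \eqref{eq:geo} with $x$ and $y$
exchanged. Let $\mathbf H(y)=\Delta_y\,y$ be the mean curvature vector, which is
normal to $\calM$ at $y$. The function $\varrho(y)=|y-x|^2$ satisfies
\[
|\nabla\varrho|^2=4\varrho-4|\nu|^2,\qquad
\Delta\varrho=2d+2\langle\mathbf H,\nu\rangle .
\]
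Differentiating $K_s=(4\pi s)^{-d/2}e^{-\varrho/(4s)}$, we obtain
\begin{equation}\label{eq:huisken}
R_s=K_s\Big(\frac{\varrho}{4s^2}-\frac d{2s}
-\frac{|\nabla\varrho|^2}{16s^2}+\frac{\Delta\varrho}{4s}\Big)
=K_s\Big(\frac{|\nu|^2}{4s^2}+\frac{\langle\mathbf H,\nu\rangle}{2s}\Big).
\end{equation}
The two numerators on the right are $O(|y-x|^4)$ and $O(|y-x|^2)$. The first two
estimates in \eqref{eq:moments} therefore follow from Lemma~\ref{lem:laplace}(i)
and (ii). After multiplication by a coordinate of $y-x$, the orders become $5$
and $3$. These are odd, so Lemma~\ref{lem:laplace}(ii) bounds the third integral
by $O(s^3/s^2+s^2/s)=O(s)$.

Lemma~\ref{lem:laplace} also gives $\int K_s\,g\,dV=g(x)+O(\sqrt s)$ for the
Lipschitz functions $g=p$ and $g=\Delta p$. Taking $U=p$ in \eqref{eq:green} and
using \eqref{eq:moments}, we get
\[
\frac d{ds}\int K_s\,p\,dV=\omega(x)p(x)+\Delta p(x)+O(\sqrt s).
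\]
Integration over $0<s<\epsilon$ proves \eqref{eq:degree}.
\end{proof}

We will also take $U$ in \eqref{eq:green} to be the heat flow of $f$ with time
reversed. The next lemma controls this flow.

\begin{lemma}\label{lem:smooth}
Let $0\le\beta\le1$ and $\|f\|_{0,\beta}\le1$. For all $t>0$,
\[
\|Q_tf-f\|_\infty\lesssim t^{\beta/2},\qquad
\|\nabla^kQ_tf\|_\infty\lesssim\min(t,1)^{(\beta-k)/2},\quad k=1,2.
\]
\end{lemma}

\begin{proof}
Fix $x$, and put $g=(f-f(x))^2$ and $\varrho(y)=|y-x|^2$. Since $\varrho(x)=0$
and $\Delta\varrho\le C$, we have $Q_t\varrho(x)\le Ct$. Since
$g\le C\varrho^\beta$, Jensen's inequality gives $Q_tg(x)\le Ct^\beta$.

Let $r>0$ and $u(t,\cdot)=Q_{t+r}f-f(x)$. This function is smooth up to $t=0$ and
solves $\Box u=0$, where $\Box=\partial_t-\Delta$. By Lemma~\ref{lem:bochner},
there is $\kappa\ge0$ depending on $\calM$ such that
\begin{gather*}
\Box u^2=-2|\nabla u|^2,\qquad
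\Box|\nabla u|^2\le-2|\nabla^2u|^2+\kappa|\nabla u|^2,\\
\Box|\nabla^2u|^2\le\kappa\big(|\nabla u|^2+|\nabla^2u|^2\big).
\end{gather*}
Set $\lambda=1/(1+\kappa)$ and
$\Phi=u^2+\lambda t|\nabla u|^2+\lambda^2t^2|\nabla^2u|^2$. For $0\le t\le1$,
\[
\Box\Phi\le(-2+\lambda+\lambda\kappa+\lambda^2\kappa)|\nabla u|^2
+\lambda t(-2+2\lambda+\lambda\kappa)|\nabla^2u|^2\le0,
\]
because $\lambda+\lambda\kappa=1$. Jensen's inequality gives
$\Phi(0,\cdot)\le Q_rg$, so $\Phi(t,\cdot)\le Q_{t+r}g$ by the maximum principle.
Evaluating at $x$ and letting $r\to0$, we find
\[
|Q_tf(x)-f(x)|^2+\lambda t|\nabla Q_tf(x)|^2+\lambda^2t^2|\nabla^2Q_tf(x)|^2
\le Ct^\beta,\qquad0<t\le1 .
\]
This proves the lemma for $t\le1$. For $t>1$ the first bound is trivial. The
other two follow from the case $t=1$, $\beta=0$, applied to $Q_{t-1}f$.
\end{proof}

\subsection{One-step analysis}

Fix $\beta\in[0,1]$, a function $f$ with $\|f\|_{0,\beta}\le1$, and an integer
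$m\ge1$. Recall that $f_m=Q_{m\epsilon}f$, with $f_0=f$. Put
\[
\tau_m=\min(m\epsilon,1),\qquad a=\tau_m^{(\beta-1)/2},\qquad
b=\tau_m^{(\beta-2)/2}.
\]
By Lemma~\ref{lem:smooth}, and because $\sigma^2\le\tau_m\le1$,
\begin{equation}\label{eq:ab}
\|\nabla f_m\|_\infty\lesssim a,\qquad\|\nabla^2f_m\|_\infty\lesssim b,\qquad
\sigma b\le a\le b .
\end{equation}
Define
\[
F(x,y)=f_{m-1}(y)-f_m(x),\qquad\Lambda(x,y)=1+|y-x|/\sigma .
\]
The one-step error $Tf_{m-1}(x)-f_m(x)$ is a weighted average of the values
$F(x,x_j)$. We first estimate the corresponding integral.

\begin{lemma}\label{lem:bias}
We have $|F|\lesssim\sigma a\Lambda$ and $\int K_\epsilon F\,dV=O(\sigma^4b)$.
\end{lemma}

\begin{proof}
The solution changes little during one step:
\begin{equation}\label{eq:time}
\|Q_{m\epsilon-s}f-f_m\|_\infty\lesssim\epsilon b,\qquad0\le s\le\epsilon .
\end{equation}
Indeed, for $m=1$, Lemma~\ref{lem:smooth} places both functions within
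$C\epsilon^{\beta/2}=C\epsilon b$ of $f$. For $m\ge2$, it gives
$\partial_tQ_tf=\Delta Q_tf=O(b)$ when $t\ge(m-1)\epsilon\ge m\epsilon/2$.
Taking $s=\epsilon$ in \eqref{eq:time} and using \eqref{eq:ab}, we get
$|F|\lesssim\epsilon b+a|y-x|\le\sigma a\Lambda$.

Now fix $x$ and let $U(s,y)=Q_{m\epsilon-s}f(y)-f_m(x)$. Expand $f_m$ along a
minimizing geodesic from $x$ to $y$. By \eqref{eq:geo}, \eqref{eq:ab} and
\eqref{eq:time},
\[
U(s,y)=\langle\nabla f_m(x),y-x\rangle+O\big(b(\epsilon+|y-x|^2)\big),
\qquad0\le s\le\epsilon,\quad y\in\calM .
\]
The function $U$ is smooth for $0\le s<\epsilon$, and $(\partial_s+\Delta)U=0$
there. Hence \eqref{eq:green} and \eqref{eq:moments} give
\[
\frac d{ds}\int K_sU\,dV=\int R_sU\,dV=O\big(as+b(\epsilon+s)\big)=O(\epsilon b),
\qquad0<s<\epsilon .
\]
As $s\to0$, the integral $\int K_sU\,dV$ tends to $U(0,x)=0$ by
Lemma~\ref{lem:laplace}. As $s\to\epsilon$, it tends to $\int K_\epsilon F\,dV$,
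because $U(s,\cdot)\to F(x,\cdot)$ in $L^2$. Integrating in $s$ finishes the
proof.
\end{proof}

We turn to the samples. For a function $G$ on $\calM\times\calM$, write
\[
S[G](x)=\frac1N\sum_{j=1}^NK_\epsilon(x,x_j)G(x,x_j).
\]
The next bound is uniform in $x$, so it applies at the sample points without any
conditioning.

\begin{lemma}\label{lem:conc}
Let $G$ be a non-random Borel function with $|G|\lesssim\Lambda^2$ and
$|G(x,y)-G(x',y)|\lesssim\sigma^{-2}|x-x'|$. With probability at least
$1-N^{-10}$,
\[
\sup_{x\in\calM}\Big|S[G](x)-\int K_\epsilon(x,y)G(x,y)p(y)\,dV(y)\Big|
\lesssim\eta .
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $Y_j=K_\epsilon(x,x_j)G(x,x_j)$. Then $|Y_j|\lesssim\sigma^{-d}$,
and $\E|Y_j|\lesssim1$ by Lemma~\ref{lem:laplace}(i). Hence
$\E Y_j^2\lesssim\sigma^{-d}$. For $A\ge1$, Lemma~\ref{lem:bernstein} shows that
the deviation at $x$ exceeds $A\eta$ with probability at most
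\[
2\exp\Big(-\frac{cN\sigma^dA^2\eta^2}{1+A\eta}\Big)\le2N^{-cA/2}.
\]
Take an $N^{-5}$-net of $\calM$ with $O(N^{5d})$ points. If the constant $A$ is
large enough, then with probability at least $1-N^{-10}$ the deviation is at most
$A\eta$ on the whole net. Since $|\nabla_xK_\epsilon|\lesssim\sigma^{-d-1}$ and
$|G|\lesssim\sigma^{-2}$, the product $K_\epsilon G$ has Lipschitz constant
$O(\sigma^{-d-3})$ in $x$. By \eqref{eq:crude} this is $O(N^4)$, and passing from
the net to an arbitrary point costs $O(1/N)=O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:one}
For either choice of weights, with probability at least $1-3N^{-10}$,
\[
\|Tf_{m-1}-f_m\|_\infty\lesssim
\sigma^4\tau_m^{(\beta-2)/2}+\sigma\eta\,\tau_m^{(\beta-1)/2}.
\]
\end{lemma}

\begin{proof}
Write $F/p$ for $F(x,y)/p(y)$. The functions $1$, $\Lambda^2$ and
$(\sigma a)^{-1}F/p$ satisfy the hypotheses of Lemma~\ref{lem:conc}; for the last
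one, use Lemma~\ref{lem:bias} and \eqref{eq:ab}. The three integrals are
estimated by \eqref{eq:degree}, Lemma~\ref{lem:laplace}(i) and
Lemma~\ref{lem:bias}, respectively. So with probability at least $1-3N^{-10}$,
uniformly on $\calM$,
\[
S[1]=p(1+\epsilon\theta)+O(\sigma^3+\eta),\qquad S[\Lambda^2]=O(1),\qquad
S[F/p]=O(\sigma^4b+\sigma\eta a).
\]
Choose $c_0$ so small that the first estimate implies $p/2\le S[1]\le2p$.

In case (a),
\[
w_j=\frac1{S[1](x_j)}=\frac{1-\epsilon\theta(x_j)}{p(x_j)}+O(\sigma^3+\eta).
\]
Since $\theta$ is Lipschitz,
$\epsilon|\theta(x_j)-\theta(x)|\lesssim\sigma^3\Lambda(x,x_j)$. Therefore, for
all $x$ and $j$,
\[
w_j=\frac{\gamma(x)}{p(x_j)}+O\big((\sigma^3+\eta)\Lambda(x,x_j)\big),
\]
where $\gamma=1-\epsilon\theta=O(1)$. In case (b) the same holds with $\gamma=1$.
In both cases $w_j\ge c$, so the denominator in \eqref{eq:T} is at least $cN$.
Using $|F|\lesssim\sigma a\Lambda$ and $a\le b$, we conclude that
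\begin{align*}
|Tf_{m-1}(x)-f_m(x)|
&\lesssim\Big|\frac1N\sum_jK_\epsilon(x,x_j)\,w_jF(x,x_j)\Big|\\
&\lesssim\big|S[F/p](x)\big|+(\sigma^3+\eta)\,\sigma a\,S[\Lambda^2](x)
\lesssim\sigma^4b+\sigma\eta a. \qedhere
\end{align*}
\end{proof}

\subsection{Multi-step analysis}

Summing the one-step errors gives the theorem of Cheng and Wu.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:M}--\ref{as:sigma} hold, and define $T$ by
\eqref{eq:T} with the weights (a) or (b). For a fixed $f$, each of the following
holds with probability greater than $1-N^{-7}$, simultaneously for all
$1\le n\le N^2$, where $t=n\sigma^2$.
\begin{itemize}
\item[(i)] If $f\in C^{0,\beta}(\calM)$ with $0<\beta\le1$, then
\[
\|T^nf-Q_tf\|_\infty\le C\|f\|_{0,\beta}
\Big(\big(t+\tfrac{t^{\beta/2}}\beta\big)\sigma^2
+\big(t+t^{(1+\beta)/2}\big)\sqrt{\frac{\log N}{N\sigma^{d+2}}}\Big).
\]
\item[(ii)] If $f\in L^\infty(\calM)$, then
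\[
\|T^nf-Q_tf\|_\infty\le C\|f\|_\infty
\Big((t+1+\log n)\sigma^2
+\big(t+t^{1/2}\big)\sqrt{\frac{\log N}{N\sigma^{d+2}}}\Big).
\]
\end{itemize}
The constant $C$ depends only on $(\calM,p)$, and hence only on $\calM$ when $p$
is uniform. In particular, the same bounds hold for
$\|\tilde P^n\rho_Xf-\rho_XQ_tf\|_\infty$ and, when $p$ is uniform, for
$\|P^n\rho_Xf-\rho_XQ_tf\|_\infty$.
\end{theorem}

\begin{proof}
Take $\beta=0$ in case (ii), and normalize $\|f\|_{0,\beta}=1$. The conclusion of
Lemma~\ref{lem:one} holds for all $m\le N^2$ outside an event of probability at
most $3N^{-8}<N^{-7}$. We have $T^nf-f_n=\sum_{m=1}^nT^{n-m}(Tf_{m-1}-f_m)$, and
$T$ does not increase the $\infty$-norm. Hence
\begin{equation}\label{eq:tele}
\|T^nf-f_n\|_\infty\le\sum_{m=1}^n\|Tf_{m-1}-f_m\|_\infty
\lesssim\sigma^2\sum_{m=1}^n\epsilon\,\tau_m^{(\beta-2)/2}
+\frac\eta\sigma\sum_{m=1}^n\epsilon\,\tau_m^{(\beta-1)/2}.
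\end{equation}
Since $\tau_m^{-\alpha}\le1+(m\epsilon)^{-\alpha}$, comparison with an integral
gives
\[
\sum_{m=1}^n\epsilon\,\tau_m^{-\alpha}\le
\begin{cases}
t+t^{1-\alpha}/(1-\alpha),&0\le\alpha<1,\\
t+1+\log n,&\alpha=1.
\end{cases}
\]
Use this with $\alpha=1-\beta/2$ and $\alpha=(1-\beta)/2$, and note that
$\eta/\sigma=\sqrt{\log N/(N\sigma^{d+2})}$. The bounds for the matrices follow by
restriction to the samples.
\end{proof}

\section{Theoretical extension: all diffusion times}

The bounds above grow linearly in $t$. This growth can be removed, because $Q_tf$
approaches a constant and $T$ makes no error on constants.

\begin{theorem}\label{thm:long}
In the setting of Theorem~\ref{thm:main}, let $L_\beta=1/\beta$ for
$0<\beta\le1$ and $L_0=\log(1/\sigma)$. For fixed $\beta\in[0,1]$ and $f$ with
$\|f\|_{0,\beta}<\infty$, with probability greater than $1-N^{-7}$,
\[
\sup_{n\ge1}\|T^nf-Q_{n\sigma^2}f\|_\infty
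\le C\|f\|_{0,\beta}\Big(L_\beta\sigma^2+\sqrt{\frac{\log N}{N\sigma^{d+2}}}\Big).
\]
\end{theorem}

\begin{proof}
Subtracting the mean leaves the error unchanged and at most doubles the norm. So
we may assume $\int f\,dV=0$ and $\|f\|_{0,\beta}\le1$. Let
$\delta=\min\calH_1>0$. If $\int g\,dV=0$, then $Q_1g=\int(\calH_1-\delta)g\,dV$
has mean zero and norm at most $(1-\delta\Vol(\calM))\|g\|_\infty$. Iterating
gives $\|Q_tf\|_\infty\lesssim e^{-ct}$.

Let $m_0=\lceil1/\epsilon\rceil$ and $m_1=N^2$. Then $m_0\epsilon\le2$, and
$m_0\le m_1$ by \eqref{eq:crude}. As in the previous proof, the one-step errors
with $m\le m_0$ sum to $O(L_\beta\sigma^2+\eta/\sigma)$. For $m_0<m\le m_1$, apply
Lemma~\ref{lem:one} at step $m_0$, with $\beta=0$ and with initial function a
multiple of $f_{m-m_0}$. Since $\tau_{m_0}=1$, this gives
\[
\|Tf_{m-1}-f_m\|_\infty\lesssim e^{-c(m-m_0)\epsilon}(\sigma^4+\sigma\eta),
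\]
and these terms sum to $O(\sigma^2+\eta/\sigma)$. We have used
Lemma~\ref{lem:one} $N^2$ times, so the failure probability is less than
$N^{-7}$. The first inequality in \eqref{eq:tele} now proves the claim for
$n\le m_1$. For $n>m_1$,
\[
\|T^nf-f_n\|_\infty\le\|T^{m_1}f\|_\infty+\|f_{m_1}\|_\infty
\le\|T^{m_1}f-f_{m_1}\|_\infty+2\|f_{m_1}\|_\infty .
\]
By \eqref{eq:crude} we have $m_1\epsilon\ge\log^2N$, and so
$\|f_{m_1}\|_\infty\lesssim e^{-c\log^2N}\lesssim N^{-2}\le\sigma^2$.
\end{proof}

\appendix

\section{Supporting lemmas}\label{app}

We state the three textbook results used above. The first collects the basic
properties of the heat semigroup on a compact connected manifold without
boundary.

\begin{lemma}[Heat semigroup, see \cite{Gr09}]
For bounded Borel $g$ and $t>0$, we have $Q_tg(x)=\int\calH_t(x,y)g(y)\,dV(y)$.
The kernel $\calH_t$ is smooth, symmetric and positive, and $Q_t1=1$. The
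function $Q_tg$ solves the heat equation, $Q_tQ_s=Q_{t+s}$, and $Q_tg\to g$ in
$L^2$ as $t\to0$. If $g$ is smooth, then $Q_tg=g+\int_0^tQ_s\Delta g\,ds$. If
$\Phi$ is smooth on $[0,1]\times\calM$ and $(\partial_t-\Delta)\Phi\le0$, then
$\Phi(t,\cdot)\le Q_t[\Phi(0,\cdot)]$ (the maximum principle).
\end{lemma}

The second consists of the product rule and the Ricci commutation identities. On
tensors, $\Delta$ denotes the trace of $\nabla^2$.

\begin{lemma}[Bochner identities, see \cite{To06}]\label{lem:bochner}
For a smooth tensor field $Z$ and a smooth function $g$,
\[
\Delta|Z|^2=2\langle Z,\Delta Z\rangle+2|\nabla Z|^2,\qquad
|\Delta\nabla^kg-\nabla^k\Delta g|\le C\sum_{l=1}^k|\nabla^lg|,\quad k=1,2,
\]
where $C$ depends only on $d$ and on bounds for the curvature tensor and its
first covariant derivative.
\end{lemma}

\begin{lemma}[Bernstein's inequality, see \cite{BLM13}]\label{lem:bernstein}
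If $Y_1,\dots,Y_N$ are i.i.d.\ with $|Y_j|\le L$ and $\E Y_j^2\le v$, then for
every $r>0$,
\[
\Pr\Big[\Big|\frac1N\sum_{j=1}^NY_j-\E Y_1\Big|>r\Big]
\le2\exp\Big(-\frac{Nr^2}{2v+4Lr/3}\Big).
\]
\end{lemma}

\end{document}
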